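# A Short Proof of the Characterization of Autoencoder-Based Style Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem characterizes the conditional autoencoders that perform exact style transfer. Reconstruction and independence of the code from the style are sufficient. They are also necessary, either for an equivalent model or, when the code has minimal entropy, for the model itself. We give a short proof of all three statements. It rests on one identity: under perfect reconstruction, within each style, a code has the same probability as the content it encodes. Sufficiency follows by evaluating this identity at a single code, and the bottleneck statement follows by taking entropies. The equivalent model is the given model applied twice. The proof needs no latent reparameterization, inverse map, orbit space or conditional mutual information.

## 1 Introduction

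Many style transfer systems encode an observation, change a style label, and decode. They are trained to reconstruct with the original label, so their success with a different label needs an explanation.

Anonymous (2027), called the *source paper* below, supplies one in its Theorem 1. The proof there has three separate parts. Sufficiency constructs a bijection between contents and codes and expresses the decoder through its inverse. The first necessity statement constructs an encoder whose values are functions. The second inverts the generator and bounds the entropy of the code from both sides using conditional mutual information.

We prove the same theorem by counting how often each code occurs. The source paper's asymmetry assumption says that different contents have different probabilities. A code inherits the probability of its content, so a code that is equally frequent in two styles must denote the same content in both. The same observation shows that the code has the entropy of the content within each style, which leaves a minimal code no room to depend on the style. The complete argument consists of the four proofs in Section 5.

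## 2 Notations

All random variables are discrete, with finite or countably infinite support. The support is the set of values of positive probability, and $H$ denotes Shannon entropy. Like the source paper, we use the following textbook fact (Cover & Thomas, 2006, Theorem 2.6.5):

$$H(\mathbf U\mid \mathbf V)\le H(\mathbf U),\quad\text{and if both sides are finite and equal, then }\mathbf U\perp\!\!\!\perp\mathbf V. \tag{1}$$

The usual argument covers countable supports. For the strictly concave function $\varphi(t)=-t\log t$, Jensen's inequality gives $\sum_v \Pr(v)\,\varphi(\Pr(u\mid v))\le\varphi(\Pr(u))$, with equality only if $\Pr(u\mid v)$ is constant in $v$. Summing over $u$ gives (1).

## 3 Problem Formulation

Sections 3 and 4 and Assumptions 1–3 restate the setting of the source paper, with its numbering.

The content $\mathbf S$ and the style $\mathbf C$ are independent, with supports $\mathbb S$ and $\mathbb C$. Write $p(s)=\Pr(\mathbf S=s)$. The observation is $\mathbf X=f(\mathbf S,\mathbf C)$ for a deterministic map $f$, so its support is $\mathbb X=f(\mathbb S\times\mathbb C)$. The task is to produce $f(s,c')$ from $f(s,c)$ and $c'$.

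## 4 Learning Framework

A model consists of an encoder $e:\mathbb X\to\hat{\mathbb S}$ and a decoder $d:\hat{\mathbb S}\times\mathbb C\to\mathbb X$. It computes $g(x,c)=d(e(x),c)$, and its *code* is $\hat{\mathbf S}=e(\mathbf X)$. Two models are *equivalent* if they compute the same function on $\mathbb X\times\mathbb C$. We denote the law of the code within style $c$ by

$$q_c(z)=\Pr(\hat{\mathbf S}=z\mid \mathbf C=c).$$

**Property 1 (Perfect reconstruction).** *$g(f(s,c),c)=f(s,c)$ for all $s\in\mathbb S$ and $c\in\mathbb C$.*

**Property 2 (Perfect independence).** *$\hat{\mathbf S}\perp\!\!\!\perp\mathbf C$. Equivalently, $q_c=q_{c'}$ for all $c,c'\in\mathbb C$.*

**Definition 1 (Exact conversion).** *A model converts exactly if $g(f(s,c),c')=f(s,c')$ for all $s\in\mathbb S$ and $c,c'\in\mathbb C$.*

## 5 Theoretical Analysis of Conversion

### 5.1 Data Generation Assumptions

**Assumption 1 (Generative model).** *$f$ is injective.*

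**Assumption 2 (Asymmetry).** *No permutation of $\mathbb S$ other than the identity preserves $p$.*

### 5.2 Sufficiency

We begin with the identity used in both directions.

**Lemma 1 (A code is as likely as its content).** *Under Assumption 1 and Property 1,*

$$q_c(z)=\begin{cases}p(s)&\text{if } z=e(f(s,c)),\\ 0&\text{if there is no such } s.\end{cases} \tag{2}$$

*Proof.* Since $\mathbf S\perp\!\!\!\perp\mathbf C$, the number $q_c(z)$ is the sum of $p(s)$ over all $s$ with $e(f(s,c))=z$. By Property 1, each such $s$ solves $f(s,c)=d(z,c)$. By injectivity there is at most one. ∎

**Proposition 1 (Sufficiency).** *Under Assumptions 1 and 2, a model with Properties 1 and 2 converts exactly.*

*Proof.* Fix $s,c,c'$ and put $z=e(f(s,c))$. Property 2 and (2) give

$$q_{c'}(z)=q_c(z)=p(s)>0.$$

By (2) for the style $c'$, we have $z=e(f(s',c'))$ for some $s'$ with $p(s')=p(s)$. Swapping $s$ and $s'$ preserves $p$, so $s'=s$ by Assumption 2. Property 1 now gives $g(f(s,c),c')=d(z,c')=f(s,c')$. ∎

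### 5.3 Necessity

#### 5.3.1 Necessity under an Equivalent Autoencoder

An exact converter can remove style by converting every input to one fixed style.

**Proposition 2 (Equivalent autoencoder).** *A model that converts exactly has Property 1 and is equivalent to a model with Properties 1 and 2.*

*Proof.* Property 1 is the case $c'=c$ of Definition 1. Fix $c_0\in\mathbb C$, and take the encoder $e'=g(\cdot,c_0)$ and the decoder $d'=g$. Then

$$d'\big(e'(f(s,c)),c'\big)=g(f(s,c_0),c')=f(s,c')=g(f(s,c),c').$$

So $(e',d')$ is equivalent to the given model and has Property 1. Its code $f(\mathbf S,c_0)$ is a function of $\mathbf S$, hence independent of $\mathbf C$. ∎

#### 5.3.2 Necessity under an Information Bottleneck

**Assumption 3 (Minimality).** *$H(e(\mathbf X))$ is finite, and is the minimum of $H(\tilde e(\mathbf X))$ over all models $(\tilde e,\tilde d)$ with Property 1.*

The source paper leaves finiteness of the minimum implicit and uses it in the last step of its proof. Finiteness is automatic when $H(\mathbf S)<\infty$, in particular when $\mathbb S$ is finite. Appendix B shows that the next statement would be false if an infinite minimum were allowed.

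**Proposition 3 (Bottleneck).** *Under Assumptions 1 and 3, a model that converts exactly has Properties 1 and 2.*

*Proof.* Property 1 holds by Proposition 2. By (2), each $q_c$ has entropy $H(\mathbf S)$. Comparing with the model $(e',d')$ above, minimality gives

$$H(\hat{\mathbf S})\le H(f(\mathbf S,c_0))=H(\mathbf S)=H(\hat{\mathbf S}\mid\mathbf C).$$

By (1), $\hat{\mathbf S}\perp\!\!\!\perp\mathbf C$. ∎

### 5.4 Characterization of Exact Attribute Conversion

Propositions 1, 2 and 3 are, in order, the three parts of the main theorem.

**Theorem 1 (Anonymous, 2027).** *Let Assumptions 1 and 2 hold.*

1. *A model with Properties 1 and 2 converts exactly.*
2. *A model that converts exactly has Property 1, and is equivalent on $\mathbb X\times\mathbb C$ to a model with Properties 1 and 2.*
3. *A model that converts exactly and satisfies Assumption 3 has Properties 1 and 2.*

## 6 Conversion under Approximate Independence

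The source paper's sufficiency proof needs the laws $q_c$ to agree exactly, since it builds a measure-preserving permutation from them. Our proof looks at only one code, and it tolerates an error there. Let $\delta(s)$ be the distance from $p(s)$ to the set $\{0\}\cup\{p(t):t\ne s\}$.

**Corollary 1 (Local sufficiency).** *Let Assumptions 1 and 2 and Property 1 hold. Then $\delta(s)>0$ for every $s$. Moreover, if $z=e(f(s,c))$ satisfies*

$$|q_c(z)-q_{c'}(z)|<\delta(s),$$

*then $g(f(s,c),c')=f(s,c')$.*

Thus sufficiently small residual dependence causes no conversion error at all for a given content. The proof is in Appendix A, and Theorem 1 does not rely on it.

## 7 Related Work

**The Original Proof.** The theorem is due to Anonymous (2027), and we retain two ideas from its proof. One is that reconstruction separates contents within a style. The other is to test minimality against a code of entropy $H(\mathbf S)$ and then apply (1). The remaining steps are replaced as follows.

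| Part | Source paper | This paper |
|---|---|---|
| 1 | Shows that the maps $T_c=e\circ f(\cdot,c)$ have equal pushforwards and equal images, forms the automorphisms $T_{c'}^{-1}\circ T_c$, obtains a common map $T$, proves it onto, and rewrites $d$ through $T^{-1}$ | Identity (2) at one code, and one swap |
| 2 | Encodes $x$ as a function $\mathbb C\to\mathbb X$, decodes by evaluation, and pushes forward a product measure | The model applied twice |
| 3 | Takes a left inverse of $f$, derives $H(\mathbf S\mid\hat{\mathbf S},\mathbf C)=0$, computes $I(\mathbf S;\hat{\mathbf S}\mid\mathbf C)$, and bounds $H(\hat{\mathbf S})$ from both sides | Identity (2) again, and one comparison |

**Autoencoders with Independent Codes.** Shaham et al. (2022) show that reconstruction and independence imply $I(\mathbf S;\hat{\mathbf S}\mid\mathbf C)=H(\mathbf S)=H(\hat{\mathbf S})$. Simai et al. (2026) give the sufficiency statement as a result on concept steering, formulated as a consequence of the same bijection $T$. They credit a related approach in speech to Svirsky et al. (2025), whose proofs we have not examined. The principle that a tight bottleneck removes style from the code underlies AutoVC (Qian et al., 2019).

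**Frequencies and Symmetries.** Recognizing a symbol by its probability is the classical frequency analysis of substitution ciphers. Proposition 1 applies this idea with one cipher per style. The closest precedent we know for Lemma 1 is in the work of Chowdhury et al. (2025, Appendix A.3) on concept erasure. They observe that within each group the law of a lossless representation is a permutation of the law of the data, and they combine this with concavity of entropy. Measure-preserving automorphisms are a known obstruction to unpaired translation (Moriakov et al., 2020; Shrestha & Fu, 2024).

**Conversion to a Reference Style.** Converting all utterances to one speaker is an established way to suppress speaker information, used for example in ContentVec (Qian et al., 2022). The encoder in Proposition 2 is this operation. It is also the source paper's function-valued encoder evaluated at the single point $c_0$.

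## 8 Conclusion

Perfect reconstruction makes each conditional law of the code a relabelled copy of the law of the content. Minimal entropy forces these copies to coincide. When they coincide and the content probabilities are distinct, the labels agree across styles and conversion is exact. Together with conversion to a fixed style, these observations prove the whole characterization.

## A Proof of Corollary 1

No $t\ne s$ has $p(t)=p(s)$, since swapping the two would contradict Assumption 2. Only finitely many $t$ have $p(t)>p(s)/2$. Hence $\delta(s)>0$.

By (2), $q_c(z)=p(s)$, so $|q_{c'}(z)-p(s)|<\delta(s)$. Therefore $q_{c'}(z)$ is neither $0$ nor $p(t)$ for any $t\ne s$. By (2) for the style $c'$, we get $z=e(f(s,c'))$. Property 1 then gives $d(z,c')=f(s,c')$. ∎

## B Example with Infinite Entropy

This example shows why the minimum in Assumption 3 must be read as finite. Let $p(s)$ be proportional to $1/(s\log^2 s)$ on $\mathbb S=\{2,3,\dots\}$. These masses strictly decrease, so Assumption 2 holds. Also $H(\mathbf S)=\infty$, because $-p(s)\log p(s)$ has order $1/(s\log s)$. Let $\mathbf C$ be an independent fair bit, and set

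$$f(s,c)=(s,c),\qquad e(x)=x,\qquad d((s,c),c')=(s,c').$$

The inequality in (1) needs no finiteness. Together with (2), it shows that every model with Property 1 has

$$H(\tilde e(\mathbf X))\ge H(\tilde e(\mathbf X)\mid\mathbf C)=H(\mathbf S)=\infty.$$

So $e$ is a minimizer if the value $\infty$ is admitted. The model converts exactly, but its code determines $\mathbf C$, so Property 2 fails. Parts 1 and 2 of Theorem 1 need no entropy condition.

## C Limitations

We work in the discrete model in which the source paper states its theorem. A footnote there suggests a continuous analogue of the bottleneck argument without formulating it, and we make no claim about that analogue. The source paper's Lipschitz error bounds are separate from its Theorem 1 and are not revisited here.
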